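\documentclass[letterpaper,10pt,conference]{ieeeconf}
\usepackage{amsmath,amssymb}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newtheorem{theorem}{Theorem}[section]
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\begin{document}
\title{Shortest Trajectories of a Dubins-Laser System: A Counterexample and a Short Proof of a Corrected Classification}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A Dubins vehicle carries a laser of finite range and bounded turn rate. Starting out of range, it must aim the laser at a static target from within range in minimum time. Bajaj, Jha, Bopardikar, Von Moll and Casbeer (2024) state that every optimal path is of type $CSC$ or $CC$, or a subsegment of these. We show by an explicit example that this is false in general. We prove it when the target lies outside both closed initial turning disks, which is automatic if the range is at least twice the turn radius. Without that hypothesis, we prove that $CCC$ is the only additional type. The proofs use the maximum principle and a few comparison paths.
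\end{abstract}

\section{Introduction}\label{sec:intro}
An aircraft with a gimballed sensor or turret can aim it by slewing the mount or by turning itself. When the mount is slow, the two motions have to be planned together \cite{bajaj,jha}. The Dubins-Laser system of Bajaj et al.\ \cite{bajaj} is a basic model of this situation. A unit-speed vehicle with minimum turn radius $\rho$ carries a rotating laser of range $r$ and must capture a static target as early as possible.

Dubins \cite{dubins} showed that a shortest path of bounded curvature between two poses is of type $CSC$ or $CCC$, or a subsegment of these. Here $C$ is an arc of radius $\rho$ and $S$ is a straight segment. Proofs by the maximum principle appear in \cite{sussmann,boissonnat}. For paths that end tangentially on a circle, the switching points are collinear with its center \cite{balluchi,chen}, and \cite{bajaj} finds the same collinearity with the target. Dubins' theorem does not apply directly to the laser problem, because a shorter path leaves the laser less time to turn.

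The main result of \cite{bajaj}, Theorem IV.4 in the version of March 2024, asserts that only $CSC$, $CC$ and their subsegments can be optimal. That statement is false, so we cannot prove it at full strength. For a vehicle that starts out of range, we prove the following instead.
\begin{enumerate}
\item \textbf{Classification for all parameters:} Every optimal path is of type $CSC$ or $CCC$, or a subsegment of these (Theorem \ref{thm:all}).
\item \textbf{The classification of \cite{bajaj} under one hypothesis:} Type $CCC$ does not occur if the target is outside both closed initial turning disks. This covers every admissible initial state when $r\ge2\rho$ (Theorem \ref{thm:far}).
\item \textbf{Counterexamples:} There is an instance with $r=\rho$ in which every optimal path is of type $CCC$ (Theorem \ref{thm:counter}). A second example shows that the list of 16 path and laser combinations in \cite{bajaj} is incomplete even when $r\ge2\rho$. We give a list of 18 under the hypothesis in item 2, and of 22 in general.
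\end{enumerate}

Our main device is to rearrange a path without changing its duration or outcome, so that the new path violates the maximum principle. We take this idea, and the path reversal in Lemma \ref{lem:two}, from the work of Patsko, Pyatko and Fedotov \cite{patsko} on the reachable set of a Dubins vehicle. Loops are treated in a related way in \cite{kaya}. The moving frame is that of Isaacs' homicidal chauffeur game \cite{isaacs}. The last case in the Appendix is an elementary instance of the second-order test for bang-bang controls \cite{agrachev}. No result of these works or of \cite{bajaj} is assumed. Unlike \cite{bajaj}, we need no separate treatment of abnormal extremals, of the time at which the laser starts, or of whether capture occurs at full range.

Section \ref{sec:prob} sets up the problem and Section \ref{sec:nec} applies the maximum principle. Section \ref{sec:char} gives the classification and Section \ref{sec:ex} the examples. One proof is placed in the Appendix.

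\section{Problem Description}\label{sec:prob}
Scale length and time so that $\rho=1$, and put the target at the origin of the complex plane. The position $z=x+iy$, the heading $\theta$ and the laser direction $\psi$ obey
\[
\dot z=e^{i\theta},\qquad \dot\theta=u,\qquad \dot\psi=u+\omega,
\]
with measurable controls $|u|\le1$ and $|\omega|\le\omega_M$. As in \cite{bajaj}, we assume throughout that $r,\omega_M>0$ and $|z(0)|>r$. The target is \emph{captured} when it lies on the beam:
\begin{equation}\label{eq:capture}
z+se^{i\psi}=0\quad\text{for some } s\in[0,r].
\end{equation}
Let $T$ be the least capture time. It is attained by Filippov's existence theorem \cite{vinter}, since the velocity sets are compact and convex and the set \eqref{eq:capture} is closed and reachable.

We call $(z,\theta)$ the \emph{path}; it is the pose trajectory of \cite{bajaj}. Maximal pieces with $u=1$, $-1$, $0$ are written $L$, $R$, $S$, and $C$ stands for $L$ or $R$. Every piece in a named type has positive length. Consecutive pieces meet at \emph{switching points}, and an arc between two switching points is \emph{interior}.

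Seen from the vehicle, the target is at $q=-ze^{-i\theta}$ and the laser has direction $\chi=\psi-\theta$. These satisfy
\begin{equation}\label{eq:body}
\dot q=-1-iuq,\qquad \dot\chi=\omega,
\end{equation}
and capture means $q=se^{i\chi}$ with $s\in[0,r]$. An $L$ arc rotates $q$ clockwise about $i$, and an $R$ arc rotates it anticlockwise about $-i$, both at unit rate. The \emph{turning disks} are $D_L=\{|q-i|\le1\}$ and $D_R=\{|q+i|\le1\}$.

The two equations in \eqref{eq:body} are uncoupled. Keeping $\omega$ fixed therefore gives the following.

\medskip\noindent\textbf{Exchange principle:} \emph{A path with the same initial pose, duration and final value of $q$ as an optimal path is itself optimal.}\medskip

Likewise, $\omega$ matters only through its integral. It can always be replaced by a control that is first $0$ and then constantly $\omega_M$ or $-\omega_M$. So the requirement in \cite{bajaj} that the laser never stop once started does not change the optimal paths.

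\begin{remark}\label{rem:zero}
The aiming condition in \cite{bajaj} is undefined at $z=0$, which \eqref{eq:capture} counts as capture. If $s=0$ is forbidden instead, our theorems still hold for every optimal trajectory. We indicate the two places where this needs comment.
\end{remark}

\section{Necessary Conditions}\label{sec:nec}
We use the maximum principle in the following form \cite[Ch.~8]{vinter}. Let a trajectory of a smooth system $\dot\xi=f(\xi,\mathbf u)$ reach a smooth manifold with boundary $M$ in minimum time. Then there are a constant $p_0\ge0$ and a nonvanishing costate $p$ such that, with $H=p_0+p\cdot f$:
\begin{itemize}
\item $\dot p=-\partial H/\partial\xi$;
\item the control minimizes $H$ almost everywhere, and the minimum is identically $0$;
\item $p(T)\cdot v\le0$ for the initial velocity $v$ of every smooth curve in $M$ that starts at $\xi(T)$.
\end{itemize}
Statements about controls below hold almost everywhere.

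\begin{lemma}\label{lem:pmp}
For each optimal trajectory, the axes can be rotated about the target so that, for some constant $\kappa$,
\begin{gather}
u=-\sgn y\ \text{ where } y\ne0,\qquad \cos\theta-|y|\equiv\kappa,\label{eq:u}\\
x(T)\ge0,\label{eq:x}\\
\omega\equiv-\omega_M\sgn y(T)\ \text{ if } y(T)\ne0.\label{eq:w}
\end{gather}
\end{lemma}
\begin{proof}
Here
\[
H=p_0+p_x\cos\theta+p_y\sin\theta+(p_\theta+p_\psi)u+p_\psi\omega .
\]
Thus $p_x,p_y,p_\psi$ are constant and $\dot p_\theta=p_x\dot y-p_y\dot x$. Condition \eqref{eq:capture} is preserved by changing $\theta$, by rotating $z$ and $\psi$ together, and by moving $z$ towards the origin. At time $T$ these three motions give
\[
p_\theta=0,\qquad p_\psi=p_xy-p_yx,\qquad p_xx+p_yy\ge0 .
\]
Hence $p_\theta+p_\psi=p_xy-p_yx$ at all times. Also $(p_x,p_y)\ne0$, since otherwise $p$ would vanish. Rotate and rescale so that $(p_x,p_y)=(1,0)$. Then \eqref{eq:x} holds and $H=p_0+\cos\theta+yu+y(T)\omega$. Minimizing $H$ and setting the minimum to $0$ gives \eqref{eq:u} and \eqref{eq:w}.
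\end{proof}

We call the $x$-axis of Lemma \ref{lem:pmp} the \emph{axis} of the path. It passes through the target.

\begin{corollary}\label{cor:kinds}
Every optimal path is of one of two kinds.
\begin{itemize}
\item \emph{Tangent:} an arc, then finitely many segments of the axis and full circles, then an arc, where any part may be absent. At each switching point the tangent line is the axis.
\item \emph{Crossing:} alternating $L$ and $R$ arcs that switch exactly where they cross the axis. Here $\kappa=\cos\gamma$ with $0<\gamma<\pi$. Arcs with both ends on the axis have length $2\gamma$, and no arc is longer.
\end{itemize}
\end{corollary}
\begin{proof}
If $y$ has no zero, the path is a single arc, which is of the first kind. Otherwise $\cos\theta=\kappa$ at each zero. If $|\kappa|=1$, the path meets the axis only tangentially, and an arc that leaves it can return only after a full circle. If $\kappa=\cos\gamma$ with $0<\gamma<\pi$, every zero is a crossing with heading $\pm\gamma$. By \eqref{eq:u}, an arc leaving with heading $\mp\gamma$ first returns with heading $\pm\gamma$, after time $2\gamma$.
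\end{proof}

\section{Characterization of Optimal Trajectories}\label{sec:char}
\subsection{Arbitrary initial states}
By Corollary \ref{cor:kinds}, it remains to rule out full circles and to bound the number of crossings. We begin with an upper bound on $T$.

\begin{lemma}\label{lem:sweep}
Suppose that some path from the initial pose points at the target at time $t$, so that $q(t)=d>0$. Then $T\le t+d$. If $d\le r$, then also $T<t+\pi$.
\end{lemma}
\begin{proof}
Go straight until $q=a$, where $0<a\le\min(d,r)$. A right turn of length $2\arctan a$ now carries $q$ from $a$ to $-a$ through the upper half-plane. It stays in range because $|q|^2=a^2-2\im q$. A left turn gives the mirror image. Together these two arcs meet every ray from the origin, so one of them captures with $\omega=0$. Hence $T\le t+d-a+2\arctan a$. Let $a\to0$ for the first claim, and take $a=d$ for the second.
\end{proof}

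\begin{lemma}\label{lem:loop}
An optimal path contains no full circle.
\end{lemma}
\begin{proof}
Suppose it does, and delete the circle to obtain a path $\Gamma$ of length $T-2\pi$. Choose any point inside a piece of $\Gamma$. Insert there a full circle whose control differs from that of the piece. The new path is optimal by the exchange principle. It contains a full circle, so it is of the tangent kind. The chosen point is a switching point, so its tangent line passes through the target.

This cannot hold at all points of an arc. Hence $\Gamma$ is a segment of a line through the target. It starts out of range and ends in range, so $q=r$ at some time $t\le T-2\pi$. Lemma \ref{lem:sweep} gives $T<T-\pi$, which is absurd.
\end{proof}

\begin{lemma}\label{lem:two}
On an optimal path of the crossing kind, $y$ has at most two zeros in $(0,T]$.
\end{lemma}
\begin{proof}
Let $0<t_1<t_2<t_3\le T$ be consecutive zeros. Take $0<\epsilon<\min(t_1,2\gamma)$ and put $a=t_1-\epsilon$, $b=t_3-\epsilon$. On $[a,b]$ the control takes values $v,-v,v$ for times $\epsilon,2\gamma,2\gamma-\epsilon$, where $v=\pm1$. So $\theta(a)=\theta(b)$.

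Replace $\theta(t)$ by $\theta(a+b-t)$ on $[a,b]$. This preserves the end headings and $\int_a^be^{i\theta}dt$, so the new path is optimal. Its control is $v$ just before $a$ and just after $b$, and is $-v,v,-v$ in between. It thus has interior arcs of the unequal lengths $2\gamma$ and $\epsilon$, both less than $2\pi$. Neither kind in Corollary \ref{cor:kinds} allows this.
\end{proof}

Say that the laser \emph{follows the last arc} if it turns at full rate on all of $[0,T]$ in the direction of that arc.

\begin{theorem}\label{thm:all}
Every optimal path is of type $CSC$ or $CCC$, or a subsegment of these. For types $SC$, $CSC$ and $CCC$, the laser follows the last arc.
\end{theorem}
\begin{proof}
By Lemma \ref{lem:loop}, a tangent path is $CSC$ with some pieces possibly absent. By Lemma \ref{lem:two}, a crossing path has at most three arcs. For the three listed types, $y(T)=0$ would produce a full circle or a third zero. So $y(T)\ne0$, and \eqref{eq:u} and \eqref{eq:w} give the last claim.
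\end{proof}

\subsection{Target outside the initial turning disks}
The next lemma removes type $CCC$. Its proof is in the Appendix.

\begin{lemma}\label{lem:far}
Let $q(0)\notin D_L\cup D_R$. If an optimal path of the crossing kind has zeros $0<t_1<t_2\le T$ of $y$, then $t_2=T$ and $z(T)=0$.
\end{lemma}

\begin{theorem}\label{thm:far}
Suppose that the target lies outside both closed initial turning disks. This holds if $|z(0)|>2\rho$, and in particular if $r\ge2\rho$. Then every optimal path is of type $CSC$ or $CC$, or a subsegment of these. For type $CC$ the laser follows the last arc, unless $z(T)=0$.
\end{theorem}
\begin{proof}
By Lemma \ref{lem:loop}, an optimal $CCC$ path is of the crossing kind. It has zeros $0<t_1<t_2<T$, which Lemma \ref{lem:far} excludes. Similarly, an optimal $CC$ path with $y(T)=0$ is of the crossing kind, so $z(T)=0$ by Lemma \ref{lem:far}. Now apply Theorem \ref{thm:all} and \eqref{eq:w}.
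\end{proof}

When $z(T)=0$ the laser control is arbitrary, so it may be chosen to follow the last arc. Table \ref{tab} counts the pairs, each a word in $L,R,S$ with a laser direction, among which an optimal trajectory can always be found.

\begin{table}[t]
\caption{Number of candidates, counting laser directions.}\label{tab}
\centering
\begin{tabular}{|l|c|c|c|}
\hline
Type & Theorem \ref{thm:all} & Theorem \ref{thm:far} & Listed in \cite{bajaj}\\
\hline
$S$ & 2 & 2 & 2\\
$C$ & 4 & 4 & 2\\
$CS$ & 4 & 4 & 4\\
$SC$ & 2 & 2 & 2\\
$CSC$ & 4 & 4 & 4\\
$CC$ & 4 & 2 & 2\\
$CCC$ & 2 & 0 & 0\\
\hline
Total & 22 & 18 & 16\\
\hline
\end{tabular}
\end{table}

\section{Counterexamples}\label{sec:ex}
\subsection{An instance that requires three arcs}
The values of $r$, $\rho$ and $\omega_M$ below are among those simulated in \cite{bajaj}. The target starts directly to the left of the vehicle, and the laser points backwards.

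\begin{theorem}\label{thm:counter}
Let $r=\rho=1$, $\omega_M=0.01$, and let the initial state be $(x,y,\theta,\psi)=(0,-\frac32,0,\pi)$. Then every optimal path is of type $CCC$, with three arcs of positive length.
\end{theorem}
\begin{proof}
Put $A=|q+i|$ and $B=|q-i|$. An $R$ arc preserves $A$ and an $L$ arc preserves $B$. Initially $q=\frac32i$, $A=\frac52$ and $B=\frac12$. The triangle with vertices $-i,i,q$ has angles
\begin{align*}
\alpha(A,B)&=\arccos\frac{4+A^2-B^2}{4A}\quad\text{at }-i,\\
\mu(A,B)&=\arccos\frac{4+B^2-A^2}{4B}\quad\text{at }i.
\end{align*}

Turn right until $B=\frac35$, then left until $A=\sqrt2$, then right until $q=-1$. This captures with $\omega=0$. The three lengths are
\begin{align*}
\alpha(\tfrac52,\tfrac35)&<0.149,\\
2\pi-\mu(\tfrac52,\tfrac35)-\mu(\sqrt2,\tfrac35)&<3.624,\\
\alpha(\sqrt2,\tfrac35)+\tfrac\pi4&<0.864.
\end{align*}
Hence $T<4.64<\frac{3\pi}2$.

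An optimal path therefore ends at $q=se^{i\chi}$ with $0\le s\le1$ and $|\chi-\pi|<0.05$. There $A^2$ and $B^2$ equal $1+s^2\pm2s\sin\chi$, and so lie between $\cos^2\chi$ and $2.1$. Thus
\begin{equation}\label{eq:end}
\re q(T)\le0,\qquad 0.99<A(T),\,B(T)<\tfrac32 .
\end{equation}
We exclude each type in Theorem \ref{thm:all} other than $CCC$.

\textbf{Case 1 (the path contains a segment):} By Corollary \ref{cor:kinds}, $q$ is real on the segment. The circle $B=\frac12$ misses the real line, so the path begins with an $R$ arc ending at $q=\pm\sqrt{21}/2$. Reaching the positive value takes longer than $\frac{3\pi}2$. From the negative value, the segment makes $A=B>\frac52$, and a final arc preserves one of $A$ and $B$. This contradicts \eqref{eq:end}.

\textbf{Case 2 ($L$, $R$ or $LR$):} On the circle $B=\frac12$ we have $A\ge\frac32$, and an $R$ arc preserves $A$. This contradicts \eqref{eq:end}.

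\textbf{Case 3 ($RL$):} At the switching point $A=\frac52$ and $B=B(T)$, so $\alpha<\frac\pi2$. The first arc has length $\alpha$, because the alternative $2\pi-\alpha$ exceeds $T$. The switching point is then on the left half of the circle $|q-i|=B$, at clockwise angle $\mu$ from its lowest point.

Along that half $A$ increases clockwise. By \eqref{eq:end}, the final point is on the same half and has smaller $A$. So the $L$ arc must first go round to the lowest point, and $T\ge\alpha+2\pi-\mu$. For $A=\frac52$, the angle $\alpha$ increases with $B$ and $\mu$ decreases. Evaluating at $B=0.99$ gives
\[
T>0.38+6.28-1.90=4.76,
\]
which contradicts $T<4.64$.
\end{proof}

By Lemma \ref{lem:two} these optimal paths have $z(T)\ne0$. They are therefore also the optimal paths under the other convention of Remark \ref{rem:zero}.

\begin{remark}
The exclusion of $CCC$ in \cite{bajaj} depends on Lemma 6 of that paper. Its proof takes the last circle of a $CC$ path to be tangent to the circle $|z|=r$. The conditions cited there place the endpoint on the axis, but do not give this tangency.
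\end{remark}

\subsection{A laser that must turn against the vehicle}
Let $\rho=1$, $r\ge2$, $\omega_M\le1$ and $n=e^{3\pi i/4}$. Take
\[
z(0)=-(1+i)-rn,\quad \theta(0)=0,\quad \psi(0)=(1+\omega_M)\tfrac\pi4 .
\]
Then $|z(0)|^2=r^2+2$. Put $g=r+\re(z\bar n)$, so that $g(0)=0$ and being in range requires $g\ge0$. For $t\le\frac\pi2$ we have $|\theta(t)|\le t$, and hence $\dot g\le\cos(\frac{3\pi}4-t)$, with equality only if $\theta(t)=t$. The integral of this bound is negative for $0<t<\frac\pi2$ and zero at $t=\frac\pi2$.

So no path can be in range by time $\frac\pi2$ except the left quarter turn, which ends at $q=re^{i\pi/4}$. It captures exactly when $\int\omega\,dt=-\omega_M\pi/4$, and this is feasible. The unique optimal path thus turns anticlockwise while the laser must turn clockwise. This pair and its mirror image are the two candidates of Theorem \ref{thm:far} that are absent from \cite{bajaj}.

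\section{Conclusion and Future Work}
For a vehicle starting out of range, optimal Dubins-Laser paths are of type $CSC$ or $CCC$, or subsegments of these. Type $CCC$ can occur, but only when the target starts in a closed turning disk. The path classification of \cite{bajaj} therefore holds for $r\ge2\rho$ and fails for $r=\rho$. We have not determined the exact ratio $r/\rho$ beyond which it holds for all initial states and laser rates.

\appendix
\subsection{Proof of Lemma \ref{lem:far}}
Reflecting in the axis if necessary, assume that the arc on $[t_1,t_2]$ is $L$. By Lemma \ref{lem:two}, it is preceded by a single $R$ arc, with $y>0$ on $(0,t_1)$. It is followed by an $R$ arc of length $\delta=T-t_2\ge0$. Write $h=\sin\gamma$ and $z(t_j)=x_j$. Then
\[
\theta(t_1)=-\gamma,\qquad\theta(t_2)=\gamma,\qquad x_2=x_1+2h .
\]
There are three cases, according to where the target lies on the axis.

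\textbf{Case 1 ($x_2<0$):} On $(t_1,t_2)$ the path is below the axis. The direction $\arg(-z)\in[0,\pi)$ to the target is continuous on $[t_1,t_2]$ and vanishes at both ends, while $\theta$ runs from $-\gamma$ to $\gamma$. So the vehicle points at the target at some $t\in(t_1,t_2)$. A chord is shorter than its arc, so Lemma \ref{lem:sweep} gives
\[
T\le t+|z(t)|<t_2+|x_2| .
\]
But \eqref{eq:x} requires $T\ge t_2+|x_2|$, a contradiction.

\textbf{Case 2 ($x_1<0\le x_2$):} Here $q(t_1)=|x_1|e^{i\gamma}$ with $0<|x_1|\le2\sin\gamma$, so $q(t_1)\in D_L$. Let $t_*$ be least such that $q\in D_L$ on $[t_*,t_1]$. By hypothesis $t_*>0$.

On this interval $q\ne0$ and $\beta=\arg q\in(0,\pi)$, so \eqref{eq:body} gives $\dot\beta=1+\sin\beta/|q|>0$. Hence $\phi=\beta(t_*)\le\gamma$. Since $q(t_*)$ is on the boundary of $D_L$, a left turn of length $2\phi$ started at $t_*$ ends at the target. Therefore
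\[
T\le t_*+2\phi\le t_1+2\gamma=t_2\le T .
\]
It follows that $t_2=T$ and $t_*=t_1$. Thus $|x_1|=2h$ and $z(T)=x_2=0$, as claimed.

If $s=0$ is forbidden, start the left turn at times tending to $t_*$ at which $q\notin D_L$. The vehicle then points at the target at times tending to $t_*+2\phi$, from distances tending to $0$. Lemma \ref{lem:sweep} gives the same bound on $T$.

\textbf{Case 3 ($x_1\ge0$):} The center $c=z-ie^{i\theta}$ of the right turning circle satisfies
\begin{equation}\label{eq:c}
\dot c=(1+u)e^{i\theta},\qquad q=-ce^{-i\theta}-i .
\end{equation}
Its initial and final values are $c_1=x_1-h-i\kappa$ and $c_2=c_1+4h$. By hypothesis $1<|c_1|^2=1+x_1(x_1-2h)$, so $x_1>2h$.

Fix $t_0\in(0,t_1)$. For small $\epsilon,\sigma,\eta$, consider the $RSRLR$ path with lengths
\begin{equation}\label{eq:lengths}
t_0,\ \ \epsilon,\ \ t_1-t_0-\eta+\sigma,\ \ 2\gamma+2\sigma,\ \ \delta+\eta-3\sigma-\epsilon .
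\end{equation}
Its duration is $T$ and its final heading is $\theta(T)+\epsilon+4\sigma$. The heading at the middle of its $L$ arc is $\eta$, so that arc moves $c$ by $4\sin(\gamma+\sigma)e^{i\eta}$. By \eqref{eq:c}, the final value of $q$ is unchanged if
\begin{equation}\label{eq:match}
w:=c_2e^{i(\epsilon+4\sigma)}-c_1-\epsilon e^{i\theta(t_0)}=4\sin(\gamma+\sigma)e^{i\eta}.
\end{equation}
Take $\eta=\arg w$. Then \eqref{eq:match} reduces to the vanishing of
\[
G(\epsilon,\sigma)=|w|^2-16\sin^2(\gamma+\sigma).
\]
At $(0,0)$ we have $w=4h$ and $G=0$. Differentiating there, and using \eqref{eq:u} in the first line,
\begin{align*}
G_\epsilon&=8h\big(\kappa-\cos\theta(t_0)\big)=-8h\,y(t_0)<0,\\
G_\sigma&=32h\kappa-32h\kappa=0,\\
G_{\sigma\sigma}&=32\big(|c_2|^2-4h\re c_2-\kappa^2+h^2\big)\\
&=32\big((x_1+h)^2-3h^2\big)>0 .
\end{align*}
By the implicit function theorem, $G=0$ has a solution $\epsilon=k\sigma^2+O(\sigma^3)$ with $k>0$. Along it $\eta=(3+x_1/h)\sigma+O(\sigma^2)$, so the last length in \eqref{eq:lengths} is $\delta+x_1\sigma/h+O(\sigma^2)$.

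For small $\sigma>0$ all five lengths are therefore positive. By the exchange principle this $RSRLR$ path is optimal, which contradicts Theorem \ref{thm:all}. \hfill$\blacksquare$

\end{document}
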